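# WHEN CAN MODEL AVERAGING BEAT THE WIDE MODEL IN AVERAGE RISK?

Claude

*Autonomous unpublished manuscript*

A weighted focused analysis judges estimators by a quadratic loss dictated by the application. We ask whether some data-dependent convex combination of a given list of submodels dominates the wide model under that loss. We work in the Gaussian limit experiment, with known variance and weight matrices, and allow any list. With one submodel, the familiar condition that a trace exceed twice a largest eigenvalue is shown to be necessary, even when all measurable weights are allowed. With several submodels the answer is different. Dominance is impossible if the matrices of variance savings have joint rank at most two. It is possible if the rank is at least three, unless these matrices share an eigenvector carrying at least half of each trace. In that exceptional case, for positive definite weight matrices, the trace must be replaced by an effective trace computed from commutators. Dominance is then possible above an explicit threshold and impossible below it. The threshold itself is settled for commuting matrices and complete nested sequences, and remains open in general. Whenever dominance is possible, it can be combined with an oracle inequality for the average risk.

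## 1. INTRODUCTION

The weighted focused information criterion (wFIC) of Claeskens and Hjort (2008) lets the purpose of an analysis determine its loss function. A distribution over focus parameters is summarized by a matrix $A$, and each submodel is scored by an estimate of its $A$-weighted risk. Their Section 8 derives the real risk of any rule that selects or averages submodels, and a numerical comparison finds that the risk surfaces of the wFIC and the AIC cross. This raises a basic question. Given the loss and the list of candidates, is there any way of using the list that is always better than fitting the widest model?

Stein's (1956) phenomenon does not answer this. Berger (1976) improves on the wide estimator for every positive definite quadratic loss in three or more dimensions, but his direction of shrinkage is determined by the loss. A model average can only move toward the submodel estimates.

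For the loss associated with the AIC, dominating averages were given by George (1986), Hansen (2014), and Zhang, Ullah, and Zhao (2016); see Peng (2023) for a review. For general losses, the standard results require that a certain trace exceed twice a largest eigenvalue. This condition goes back to Bock (1975) and Brown (1975), and it is known to be necessary for spherically symmetric shrinkage. Conditions of this kind underlie the two-model results of Hansen (2016) and Cheng, Liao, and Shi (2019), and Tan's (2015) treatment of a fixed shrinkage direction. They fail when one direction carries most of the loss, as it does in a strongly focused analysis. For nonnested lists, Cui and Yang (2026) study the different question of how oracle averaging compares with oracle selection.

This paper treats arbitrary lists and all measurable weights. The trace condition turns out to be exactly right for one submodel and generically irrelevant for two. If two or more submodels between them omit at least three covariates, then the wide model can be beaten for almost every choice of three or more focus vectors, however nearly collinear. We also identify the exceptional configurations. For positive definite $A$ we decide all of them, apart from one boundary case.

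The proofs turn random solutions of a switched linear differential equation into model weights. The link between inadmissibility and transience is due to Brown (1971). The use of finite-energy flows, random paths, and flux across cuts is borrowed from the theory of transience (Lyons, 1983; Lyons and Peres, 2016). Related divergence inequalities occur in Rantzer (2001). Here the flow is confined to the directions supplied by the submodels.

Section 2 states the main results. Section 3 constructs dominating weights, and Sections 4 and 5 handle the exceptional configurations. Section 6 works out particular lists. Section 7 relates the results to the wFIC, and Section 8 records what remains open.

## 2. DOMINANCE IN AVERAGE RISK

### 2.1. The Real Risk Function

We observe $D\sim \mathrm N_q(\delta,K)$, with $K$ positive definite. For $S\subset\{1,\dots,q\}$, let $\pi_S$ extract the coordinates in $S$, and put
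$$K_S=(\pi_SK^{-1}\pi_S^\top)^{-1},\qquad G_S=\pi_S^\top K_S\pi_SK^{-1}.$$
Submodel $S$ estimates $\delta$ by $G_SD$. The list consists of the wide model and distinct proper subsets $S_1,\dots,S_m$. Write $G_i=G_{S_i}$. A *model average* is an estimator
$$\delta^*=D-\sum_{i=1}^m w_i(D)(I-G_i)D,\qquad w_i\ge0,\quad \sum_i w_i\le1,$$
with measurable weights. For a nonnegative definite $A$, its real risk is
$$\mathrm{risk}(\delta)=\mathrm E(\delta^*-\delta)^\top A(\delta^*-\delta).$$
This is equation (18) of Claeskens and Hjort (2008), where $A=\int\omega\omega^\top dW$ collects the focus vectors $\omega$.

The wide model has risk $\mathrm{Tr}(AK)$. Put $\mathrm{gain}(\delta)=\mathrm{Tr}(AK)-\mathrm{risk}(\delta)$. The problem is *improvable* if some model average has nonnegative gain everywhere and positive gain somewhere.

### 2.2. Variance Savings and Effective Traces

Define
$$Q_i=(I-G_i)K,\qquad H_i=A^{1/2}Q_iA^{1/2}.$$
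The matrix $Q_i=\mathrm{Var}(D)-\mathrm{Var}(G_iD)$ is nonnegative definite, with range $K\mathbb R^{S_i^c}$. Thus $H_i$ is the variance saved by submodel $i$, on the scale of the loss. Submodels with $H_i=0$ do not affect the loss and are discarded.

Let $V$ be the range of $\sum_iH_i$, and let $r=\dim V$. We identify $V$ isometrically with $\mathbb R^r$ and regard the $H_i$ as $r\times r$ matrices.

The problem is *pinned* if there is a unit vector $v\in V$ such that
$$H_iv=h_iv\quad\text{and}\quad \mathrm{Tr}\,H_i\le 2h_i\qquad\text{for all }i. \tag{1}$$
In that case $h_i=\lambda_{\max}(H_i)>0$.

The problem is *regular* if $\bigcap_i\ker(A^{1/2}Q_i)$ has dimension $q-r$. This holds if $A$ is positive definite, if $m=1$, or if $A$ and $K$ are diagonal.

Let $\mathfrak g$ be the Lie algebra generated by the $H_i$, that is, the span of these matrices and their iterated commutators. For $0\le k\le r$, let $\mathcal M_k$ be the span of the polynomial maps
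$$\xi(y)=X_1y\wedge\dots\wedge X_ky,\qquad X_j\in\mathfrak g,$$
with $\mathcal M_0$ the constants. On the finite-dimensional space $\mathcal M=\bigoplus_k\mathcal M_k$, define
$$(L_i\xi)(y)=\mathrm{Tr}(H_i)\,\xi(y)+\sum_{j=1}^k X_1y\wedge\dots\wedge(X_jH_i-H_iX_j)y\wedge\dots\wedge X_ky. \tag{2}$$
Section 4.1 shows that $L_i$ is well defined and symmetric. Its largest eigenvalue $d_i$ is the *effective trace* of submodel $i$. We always have $d_i\ge\mathrm{Tr}\,H_i$, with equality if the matrices commute.

### 2.3. Main Results

**THEOREM 1.** *Let $K$, $A$, and the list be arbitrary.*

*(a) If $r\le2$, the problem is not improvable.*

*(b) If $r\ge3$ and the problem is not pinned, it is improvable.*

**THEOREM 2.** *Let the problem be pinned and regular, with $r\ge3$. Put $d=\max_i d_i/h_i$.*

*(a) If $d>2$, the problem is improvable.*

*(b) If $d<2$, it is not improvable.*

*(c) If the $H_i$ commute, it is improvable if and only if those $H_i$ with $\mathrm{Tr}\,H_i=2h_i$ span a space of dimension at least three.*

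In each positive case we construct continuous weights whose gain is positive at every $\delta$. Below, $c$ and $C$ denote positive constants that may change from line to line.

## 3. DOMINATING WEIGHTS FOR GENERAL LISTS

### 3.1. Some Preliminary Results

Fix a complement $\mathcal Z$ of $A^{1/2}V$ in $\mathbb R^q$, and write
$$K^{-1}D=A^{1/2}Y+Z,\qquad Y\in V,\quad Z\in\mathcal Z.$$
Then $(Y,Z)$ is nonsingular normal with unrestricted mean, and
$$A^{1/2}(I-G_i)D=H_iY+B_iZ,\qquad B_i=A^{1/2}Q_i|_{\mathcal Z}.$$
The range of $B_i$ lies in $V$. The space $\bigcap_i\ker(A^{1/2}Q_i)$ meets $A^{1/2}V$ only at zero. In the regular case we take this space as $\mathcal Z$, so that all $B_i$ vanish.

Regard the weights as functions of $(y,z)$, and put $F=\sum_iw_i(H_iy+B_iz)$. Let $f_\delta$ be the density of $(Y,Z)$. The gradient $\nabla_y\log f_\delta$ is the projection of $-A^{1/2}(D-\delta)$ onto $V$. Expanding the loss therefore gives
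$$\mathrm{gain}(\delta)=-\int\{2F^\top\nabla_yf_\delta+|F|^2f_\delta\}\,dy\,dz. \tag{3}$$

**LEMMA 1.** *An improvable problem has $r\ge3$. If it is also regular, there are $c>0$ and bounded measurable $w_i\ge0$ on $\mathbb R^r$, not all zero almost everywhere, such that $F(y)=\sum_iw_i(y)H_iy$ satisfies*
$$\mathrm E_\eta\{F(Y)^\top(Y-\eta)\}\ge c\,\mathrm E_\eta|F(Y)|^2\quad\text{for all }\eta,\qquad Y\sim\mathrm N_r(\eta,I). \tag{4}$$

**Proof.** Take improving weights, so that $F$ is not zero almost everywhere. Choose $\sigma^2I\ge\mathrm{Var}(Y,Z)$. Average (3) over a normal prior for the mean of $(Y,Z)$, centered at $(\sigma\eta,0)$ and with variance $\sigma^2I-\mathrm{Var}(Y,Z)$. After rescaling the coordinates by $\sigma$, we obtain (4) with $c=\sigma^2/2$, except that $F$ also depends on an independent standard normal $Z$.

It follows that
$$\mathrm E_\eta|Y-cF-\eta|^2\le r-c^2\,\mathrm E_\eta|F|^2<r.$$
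Averaging $F$ over $Z$ preserves this strict improvement. Since $Y$ is admissible in dimensions one and two (Stein, 1956), we have $r\ge3$. In the regular case, averaging the weights over $Z$ gives (4), by Jensen's inequality. ∎

This proves Theorem 1(a).

### 3.2. Weights from Random Paths

A *schedule* is a random measurable function $u(t)$, $t\ge0$, with $u_i(t)\ge0$ and $\sum_iu_i(t)=1$. Let $(\gamma_0,z)$ be independent of the schedule, with a continuous, compactly supported density $p_0$. Solve
$$\dot\gamma_t=\sum_iu_i(t)(H_i\gamma_t+B_iz),$$
and let $p_t$ be the density of $(\gamma_t,z)$.

**LEMMA 2.** *Suppose that, for some $\lambda>0$,*
$$|\gamma_t|\le Ce^{\lambda t}\qquad\text{and}\qquad\int_0^\infty e^{2\lambda t}\sup p_t\,dt<\infty.$$
*Then there are continuous weights with positive gain at every $\delta$.*

**Proof.** Given $u$, the map $(\gamma_0,z)\mapsto(\gamma_t,z)$ is linear, with determinant at least one. The conditional density $p_t^u$ is therefore continuous and bounded by $\sup p_0$. The functions $p_{t,i}=\mathrm E\{u_i(t)p_t^u\}$ are continuous and sum to $p_t$.

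Put $a(t)=\sup p_t$, and define
$$\Psi(t)=\int_0^te^{2\lambda s}\int_s^\infty a(s')\,ds'\,ds,\qquad w_i=\varepsilon\int_0^\infty\Psi(t)\,p_{t,i}\,dt. \tag{5}$$
By Fubini's theorem $\Psi$ is bounded. Hence the $w_i$ are continuous, and their sum is at most one for small $\varepsilon$.

Let $J=\int_0^\infty\Psi'(t)p_t\,dt$, which is nonnegative and not zero almost everywhere. Integration by parts gives
$$\int F^\top\nabla_yf_\delta=\varepsilon\int_0^\infty\Psi(t)\frac{d}{dt}\mathrm Ef_\delta(\gamma_t,z)\,dt=-\varepsilon\int Jf_\delta.$$
The boundary terms vanish because $\Psi(0)=0$, $\mathrm Ef_\delta(\gamma_t,z)\le a(t)$, and $\liminf_{t\to\infty} a(t)=0$.

On the support of $p_s$, the variable $z$ is bounded and $|y|\le Ce^{\lambda s}$. Consequently
$$|F|^2\le C\varepsilon^2(1+|y|^2)\Big(\int_0^\infty p_t\,dt\Big)^2
=2C\varepsilon^2\int_0^\infty(1+|y|^2)\,p_s\int_s^\infty p_t\,dt\,ds\le C'\varepsilon^2J.$$
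For $\varepsilon\le1/C'$, equation (3) gives $\mathrm{gain}(\delta)\ge\varepsilon\int Jf_\delta>0$. ∎

Both lemmas remain valid after multiplying each pair $(H_i,B_i)$ by its own positive constant. Indeed, Lemma 1 only asserts that the weights are bounded, and Lemma 2 allows them to be arbitrarily small.

### 3.3. Proof of Theorem 1(b)

For $u$ in the open simplex, $H(u)=\sum_iu_iH_i$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_r>0$. The constant schedule $u$ gives
$$\gamma_t=e^{tH(u)}(\gamma_0+b)-b,\qquad b=H(u)^{-1}\sum_iu_iB_iz, \tag{6}$$
and $\sup p_t^u\le Ce^{-t\,\mathrm{Tr}H(u)}$. If $\mathrm{Tr}\,H(u)>2\lambda_1(u)$ for some $u$, Lemma 2 applies at once.

Suppose instead that $\mathrm{Tr}\,H(u)\le2\lambda_1(u)$ throughout the open simplex. Then $\lambda_1\ge\lambda_2+\lambda_3>\lambda_2$, so the leading unit eigenvector $v(u)$ can locally be chosen smooth. If its derivative vanished everywhere, it would be constant up to sign. Letting $u$ tend to each vertex would then give (1).

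Hence there is a short segment $u(s)$ along which
$$|v(s)-v(s')|\ge c|s-s'|,\qquad v(s)^\top v(0)\ge3/4.$$
On this segment put
$$\lambda=\max\lambda_1,\qquad \kappa=\min(\lambda_1-\lambda_2),\qquad \beta=\min\mathrm{Tr}\,H.$$
At each point,
$$\mathrm{Tr}\,H+(\lambda_1-\lambda_2)-2\lambda_1=\lambda_3+\dots+\lambda_r>0.$$
After shortening the segment, we therefore have $\beta+\kappa>2\lambda$.

Draw $s$ uniformly and use the constant schedule $u(s)$. Support $p_0$ so close to $(v(0),0)$ that $v(s)^\top(\gamma_0+b)\ge1/2$ always holds. By (6), for all large $t$,
$$\big|\gamma_t/|\gamma_t|-v(s)\big|\le Ce^{-\kappa t}.$$
For fixed $(y,z)$, the values of $s$ with $p_t^{u(s)}(y,z)>0$ thus lie in an interval of length $Ce^{-\kappa t}$. It follows that $\sup p_t\le Ce^{-(\beta+\kappa)t}$, and Lemma 2 applies. ∎

**Remark 1.** The trace condition asks that volume grow faster than squared distance along a single flow. Letting the leading direction vary adds the spectral gap to the growth rate of volume. Any positive third eigenvalue then suffices.

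## 4. DOMINANCE IN THE PINNED CASE

Throughout Sections 4 and 5 the problem is pinned and regular, with $r\ge3$. Divide $H_i$ by $h_i$, and take $v$ as the first coordinate vector. Then
$$H_i=\mathrm{diag}(1,N_i),\qquad N_i\ge0,\qquad \mathrm{Tr}\,N_i\le1,\qquad \sum_iN_i>0,$$
and $d=\max_id_i$. Every path satisfies $|\gamma_t|\le Ce^t$. We take $z$ independent of everything else and suppress it.

### 4.1. The Effective Trace as a Volume Exponent

Let $\mathcal G$ be the connected matrix Lie group with Lie algebra $\mathfrak g$. For $g\in\mathcal G$ and $\xi\in\mathcal M_k$, put
$$(R(g)\xi)(y)=\det(g)\,(\wedge^kg^{-1})\,\xi(gy).$$
This replaces each $X_j$ by $g^{-1}X_jg$ and multiplies by $\det g$. So $R(g)$ preserves $\mathcal M_k$, and $R(gg')=R(g')R(g)$.

View $\mathcal M_k$ as a subspace of $(\mathbb R^r)^{\otimes2k}$, with the usual inner product. Then $R(g)$ is the restriction of $\det(g)(g^{-1})^{\otimes k}\otimes(g^\top)^{\otimes k}$. It is symmetric when $g$ is symmetric and orthogonal when $g$ is orthogonal. Differentiating $R(e^{tH_i})$ at zero gives (2). Thus $L_i$ is well defined and symmetric, and
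$$R(e^{tH_i})=e^{tL_i},\qquad \|R(e^{tH_i})\|=e^{td_i}\quad(t\ge0). \tag{7}$$

Fix a basis $X_1,\dots,X_\ell$ of $\mathfrak g$ and a small closed cube $\mathcal I$ around zero in $\mathbb R^\ell$. Let $\mathbb B$ be the unit ball in $\mathbb R^r$. Define
$$U(s)=\exp\Big(\sum_as_aX_a\Big),\qquad \psi_g(s,y)=U(s)gy,\qquad (s,y)\in\mathcal I\times\mathbb B,$$
and
$$J_g(y)=\max\{|(R(g)\xi)(y)|:\ \xi\in\mathcal M,\ |\xi|\le1\}.$$

**LEMMA 3.** *The following hold with $C$ independent of $g$.*

*(a) The image of $\psi_g$ has volume at most $C\|R(g)\|$.*

*(b) If $J_g\ge j>0$ on a measurable set $E\subset\mathcal I\times\mathbb B$, the image under $\psi_g$ of Lebesgue measure on $E$ has density at most $C/j$.*

**Proof.** The columns of the derivative of $\psi_g$ are $U\tilde X_agy$ and $Uge_k$. Here the $\tilde X_a=U^{-1}\partial_aU$ form a basis of $\mathfrak g$ close to the original one. Up to sign and the factor $\det U$, the $r\times r$ minors are the coordinates of $(R(g)\xi)(y)$, as $\xi$ runs over wedge products of this basis. The largest absolute minor therefore lies between $cJ_g(y)$ and $CJ_g(y)$.

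The maps $\psi_g$, with $g$ ranging over all matrices, form a globally subanalytic family. We use three standard facts about such families (van den Dries and Miller, 1996; Yomdin and Comte, 2004):

1. The number of isolated points in a member is uniformly bounded.
2. One point can be chosen from each nonempty fiber, subanalytically in all parameters.
3. Members of dimension at most $r$ in a fixed bounded set have uniformly bounded $r$-dimensional Hausdorff measure.

For (a), choose one preimage of each image point. The chosen set has dimension at most $r$, and hence bounded Hausdorff measure. The area formula gives the result.

For (b), partition $E$ according to which minor is largest. On each part, fix the $\ell$ variables not used in that minor. In the remaining $r$ variables the Jacobian is at least $cj$, so the relevant preimages are isolated and boundedly many. Change variables, and then integrate over the fixed variables. ∎

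### 4.2. Proof of Theorem 2(a)

Suppose $d_1>2$. We use the following form of Krener's (1974) accessibility theorem; see Agrachev and Sachkov (2004, Sect. 8.1). Because the $H_i$ generate $\mathfrak g$, there are indices $i_1,\dots,i_\ell$ and arbitrarily small positive durations $\alpha^0\in\mathbb R^\ell$ at which
$$P(\alpha)=e^{\alpha_\ell H_{i_\ell}}\cdots e^{\alpha_1H_{i_1}}$$
is a local diffeomorphism into $\mathcal G$.

Let $\Pi$ be the leading eigenprojection of $L_1$. Choose $P_0=P(\alpha^0)$ so close to the identity that $\mathrm{Tr}\{R(P_0^2)\Pi\}\ne0$. Put
$$g=e^{t_*H_1}P_0^2,\qquad \tau=t_*+2\sum_j\alpha_j^0.$$
As $t_*\to\infty$,
$$\mathrm{Tr}\,R(g)=e^{t_*d_1}\big[\mathrm{Tr}\{R(P_0^2)\Pi\}+o(1)\big].$$
We can thus fix $t_*$ so that $R(g)$ has a possibly complex eigenvalue $\mu$ with $|\mu|>e^{2\tau}$. A corresponding eigenvector is a nonzero polynomial map, so it is nonzero at some interior point $y_*$ of $\mathbb B$. Taking real and imaginary parts shows that, on a neighborhood of $y_*$,
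$$J_{g^k}(y)\ge c|\mu|^k\qquad\text{for all }k\ge0. \tag{8}$$

Draw $(s,\alpha)$ uniformly from a small box around $(0,\alpha^0)$. Define $\alpha'$ near $\alpha^0$ by
$$e^{t_*H_1}P(\alpha')P(\alpha)=U(s)gU(s)^{-1}.$$
The map $(s,\alpha)\mapsto(s,\alpha')$ is a local diffeomorphism. All the matrices are block diagonal, and comparison of their $(1,1)$ entries shows that the durations on the left sum to $\tau$. Repeat the schedule described by the left side with period $\tau$.

Take $\gamma_0$ close to $y_*$, and put $y=U(s)^{-1}\gamma_0$. Then
$$\gamma_{k\tau}=\psi_{g^k}(s,y).$$
Both $(s,\alpha,y)$ and $(s,\alpha',y)$ have bounded densities with bounded supports.

Fix $t\in[k\tau,(k+1)\tau]$. During the block $P(\alpha)$ we have $\gamma_t=W\psi_{g^k}(s,y)$, where the matrix $W$ depends only on $\alpha$. After that block we have $\gamma_t=W'\psi_{g^{k+1}}(s,y)$, where $W'$ depends only on $\alpha'$. Both determinants are bounded away from zero, uniformly in $t$.

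Apply Lemma 3(b) and (8) with $\alpha$, respectively $\alpha'$, held fixed, and then integrate. This gives $\sup p_t\le C|\mu|^{-t/\tau}$. Lemma 2 applies with $\lambda=1$. ∎

### 4.3. Sufficiency in Theorem 2(c)

Diagonalize the $H_i$ simultaneously. Suppose that three of them have trace two and are linearly independent. Use a constant schedule drawn uniformly from the corresponding triangle, and start near $(1,\dots,1)$.

Each conditional density is at most $Ce^{-2t}$. Also,
$$t^{-1}\log\gamma_{t,j}=H(u)_{jj}+O(1/t).$$
By linear independence, a given endpoint confines $u$ to a set of area $O(t^{-2})$. Hence $\sup p_t\le Ce^{-2t}(1+t)^{-2}$, and Lemma 2 applies with $\lambda=1$. ∎

## 5. WHEN NO WEIGHTS CAN DOMINATE

### 5.1. A General Obstruction

The next lemma concerns the risk itself, rather than the sign of an unbiased risk estimate. It requires no smoothness or symmetry of the weights.

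**LEMMA 4.** *Suppose that $T\in C^2(\mathbb R^{r-1})$ has bounded first and second derivatives, and that*
$$x^\top N_i\nabla T-\mathrm{Tr}(N_i\nabla^2T)+2\nabla T^\top N_i\nabla T\le1\quad\text{for all }x\text{ and }i, \tag{9}$$
$$\mathrm{vol}\{T\le t\}\le C(1+t)e^t\quad\text{for all }t\ge0. \tag{10}$$
*Then the problem is not improvable.*

**Proof.** Suppose otherwise, and take weights satisfying (4). Write $\eta=(\theta,x)$ and put
$$w=\sum_iw_i,\qquad \tilde w_i(\eta)=\mathrm E_\eta w_i(Y),\qquad \tilde w=\sum_i\tilde w_i.$$
The $\tilde w_i$ are smooth, with bounded derivatives. The first coordinate of $\mathrm E_\eta F$ is
$$j=\mathrm E_\eta\{w(Y)Y_1\}=\partial_\theta\tilde w+\theta\tilde w.$$
The left side of (4) is $\mathrm{div}\,\mathrm E_\eta F$. Hence
$$\partial_\theta j+\sum_i\mathrm{div}_x\{N_i(\nabla_x\tilde w_i+x\tilde w_i)\}\ge cj^2. \tag{11}$$

Let $f(a)=(1+e^{-2a})^{-1}$, so that $0<f'\le2f$ and $|f''|\le2f'$. For $\theta\ge8$, set
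$$s(\theta)=\log\theta-1/\theta,\qquad M(\theta,x)=f(s(\theta)-T(x)).$$
Derivatives of $f$ without an argument are evaluated at $s(\theta)-T(x)$. By (10),
$$\int M\,dx=\int f'(s(\theta)-t)\,\mathrm{vol}\{T\le t\}\,dt\le C\theta\log\theta. \tag{12}$$
By (9),
$$\mathrm{Tr}(N_i\nabla_x^2M)-x^\top N_i\nabla_xM\le f'.$$

Multiply (11) by $M\chi(x/R)$, where $\chi$ is a smooth cutoff equal to one near zero, and integrate by parts in $x$. Terms containing derivatives of the cutoff are bounded by $CM$ and tend pointwise to zero as $R\to\infty$. We obtain
$$\int(M\partial_\theta j+\tilde wf')\,dx\ge c\int Mj^2\,dx. \tag{13}$$

Now consider
$$\Phi(\theta)=\int(Mj-\tilde w\,\partial_\theta M)\,dx.$$
Differentiation gives
$$\Phi'=\int\{M\partial_\theta j+\tilde w(\theta\,\partial_\theta M-\partial_\theta^2M)\}\,dx.$$
Since $s''<0$ and $s'\le2/\theta$,
$$\theta\,\partial_\theta M-\partial_\theta^2M\ge(1+\theta^{-1}-8\theta^{-2})f'\ge f'.$$
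Also $\Phi\le\int Mj\,dx$. Thus (12), (13), and the Cauchy–Schwarz inequality yield
$$\Phi'\ge\frac{c\,\Phi_+^2}{\theta\log\theta}.$$
If $\Phi(\theta_0)>0$, integration would give
$$\frac1{\Phi(\theta_0)}\ge c\int_{\theta_0}^\infty\frac{d\theta}{\theta\log\theta}=\infty.$$
Hence $\Phi\le0$ on $[8,\infty)$.

Because $\partial_\theta M\le4M/\theta$, it follows that $\int M(j-4\tilde w/\theta)\,dx\le0$. Let $\bar M_\theta$ be the convolution of $M(\theta,\cdot)$ with the standard normal density. It is positive and increasing in $\theta$. Writing out the expectations and cancelling a common factor gives
$$\int w(y_1,x)\,(y_1-4/\theta)\,e^{\theta y_1-y_1^2/2}\,\bar M_\theta(x)\,dy_1\,dx\le0.$$

By (12), the region $y_1<4/\theta$ contributes at least $-C\theta\log\theta$. If $w>0$ on a subset of $\{y_1>0\}$ with positive measure, the remaining region contributes at least $ce^{\varepsilon\theta}$, for some $\varepsilon>0$ and all large $\theta$. This is impossible. So $w=0$ almost everywhere on $\{y_1>0\}$, and reflection of $y_1$ handles the other half-space. This contradicts Lemma 1. ∎

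### 5.2. Proof of Theorem 2(b)

Let $\mathcal S_t$ consist of the finite products of matrices $e^{t_jH_{i_j}}$, with $t_j\ge0$ and $\sum_jt_j=t$. Each has the form $g=\mathrm{diag}(e^t,g')$ and has singular values in $[1,e^t]$. By (7), $\|R(g)\|\le e^{dt}$.

The algebra $\mathfrak g$ is closed under transposition. It is therefore the direct sum of its center and the semisimple algebra $[\mathfrak g,\mathfrak g]$, both closed under transposition. The center is spanned by the central components of the $H_i$, which are symmetric. The Cartan decomposition (Knapp, 2002, Thms. 6.31 and 7.39) then gives
$$\mathcal G=\mathcal K\exp(\mathfrak a)\,\mathcal K,$$
with $\mathcal K$ a compact group of rotations and $\mathfrak a\subset\mathfrak g$ a space of commuting symmetric matrices.

If $g=ke^ak'\in\mathcal S_t$, then $\|a\|\le t$, $\|R(e^a)\|\le e^{dt}$, and $g\mathbb B=ke^a\mathbb B$. The matrices $a$ that occur contain a 1-net of size at most $C(1+t)^r$. Replacing $a$ by a nearby net point changes $e^a\mathbb B$ by at most a dilation factor $e$. Moreover, $\mathcal K$ is covered by finitely many sets $kU(\mathcal I)$ with $k\in\mathcal K$. Lemma 3(a) now gives
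$$\mathrm{vol}\bigcup_{g\in\mathcal S_t}g\mathbb B\le C(1+t)^re^{dt}.$$
Let $\mathbb B'$ be the unit ball of $\mathbb R^{r-1}$. Since $2g\mathbb B\supset[-e^t,e^t]\times g'\mathbb B'$,
$$\mathrm{vol}\bigcup_{g\in\mathcal S_t}g'\mathbb B'\le C(1+t)^re^{(d-1)t}. \tag{14}$$
These unions increase with $t$, because $e^{hN_i}\mathbb B'\supset\mathbb B'$ for $h\ge0$.

Define
$$T_0(x)=\inf\{t+|(g')^{-1}x|:\ t\ge0,\ g\in\mathcal S_t\}.$$
This function is 1-Lipschitz and satisfies $T_0(e^{hN_i}x)\le T_0(x)+h$. Hence $x^\top N_i\nabla T_0\le1$ almost everywhere. By (14),
$$\mathrm{vol}\{T_0<t\}\le C(1+t)^{2r}e^{(d-1)t}.$$

Choose $\beta\in(d-1,1)$. Let $T$ be the convolution of $\beta T_0(\cdot/\rho)$ with a smooth probability density supported in $\mathbb B'$. Its first and second derivatives are $O(1/\rho)$, and the left side of (9) is at most $\beta+O(1/\rho)$. Thus (9) holds for large $\rho$. Condition (10) holds because $(d-1)/\beta<1$. Lemma 4 completes the proof. ∎

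### 5.3. The Boundary Case

**LEMMA 5.** *Suppose the $N_i$ are simultaneously block diagonal, with block sizes $n=(n_1,\dots,n_p)$. Let $a_i\in\mathbb R^p$ list the largest eigenvalues of the blocks of $N_i$. If $n^\top a_i\le1$ for all $i$, and the $a_i$ attaining equality lie on a line, then the problem is not improvable.*

**Proof.** Let $\mathcal P$ consist of the nonnegative vectors bounded coordinatewise by a convex combination of the $a_i$. This polytope is full-dimensional and downward closed. It therefore has the form
$$\mathcal P=\{b\ge0:\ \beta_k^\top b\le1\text{ for all }k\},$$
with finitely many vectors $\beta_k\ge0$. Writing $x_j$ for the blocks of $x$, put
$$l_j(x)=\tfrac12\log(1+|x_j|^2/\rho^2),\qquad T_k=\beta_k^\top l,\qquad T=\log\sum_ke^{T_k}.$$

For $T_k$, the left side of (9) is at most
$$\sum_j\beta_{kj}a_{ij}\Big\{1+\frac{2+2\beta_{kj}-\rho^2}{\rho^2+|x_j|^2}\Big\},$$
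which is at most one for large $\rho$. With probabilities $\pi_k\propto e^{T_k}$,
$$\nabla T=\sum_k\pi_k\nabla T_k,\qquad \nabla^2T\ge\sum_k\pi_k\nabla^2T_k.$$
Convexity gives (9) for $T$. Its first and second derivatives are bounded.

If $T(x)\le t$, then $\lfloor l(x)\rfloor\in t\mathcal P$. The set where $\lfloor l\rfloor=b$ has volume at most $Ce^{n^\top b}$, so
$$\mathrm{vol}\{T\le t\}\le C\sum_{b\in t\mathcal P\cap\mathbb Z^p}e^{n^\top b}.$$
Let $\mathcal F=\{b\in\mathcal P:n^\top b=1\}$. If $\mathcal F$ is empty, (10) follows immediately. Otherwise it is a point or a segment. For small $c>0$, the inequality
$$n^\top b+c\,\mathrm{dist}(b,\mathcal F)\le1$$
holds at the vertices of $\mathcal P$, and hence on all of $\mathcal P$. The sum is then at most
$$e^t\sum_{b\in\mathbb Z^p}e^{-c\,\mathrm{dist}(b,t\mathcal F)}\le C(1+t)e^t.$$
Lemma 4 applies. ∎

For commuting matrices take blocks of size one. The $H_i$ of trace two span at most two dimensions exactly when the corresponding $a_i$ lie on a line. This completes the proof of Theorem 2(c).

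## 6. ILLUSTRATIONS

### 6.1. One Submodel versus Several

**COROLLARY 1.** *Let $K$ be any positive definite matrix.*

*(a) If $m=1$, the problem is improvable if and only if $\mathrm{Tr}\,H_1>2\lambda_{\max}(H_1)$.*

*(b) Suppose $A$ is positive definite and no covariate is omitted from all of $S_1,\dots,S_m$. Then the problem is improvable if and only if $|\bigcup_iS_i^c|\ge3$.*

*(c) Suppose $m\ge2$, $|\bigcup_iS_i^c|\ge3$, and $k\ge3$. For Lebesgue almost every $(\omega_1,\dots,\omega_k)$, the problem with $A=\sum_a\omega_a\omega_a^\top$ is improvable.*

**Proof.** Part (a) follows from Theorems 1 and 2(c).

In (b), $r=|\bigcup_iS_i^c|$. The ranges $A^{1/2}K\mathbb R^{S_i^c}$ of the $H_i$ have trivial intersection, so (1) cannot hold. Theorem 1 applies.

In (c), put $\Omega=(\omega_1,\dots,\omega_k)$. Up to a common isometry of $V$, we have $H_i=\Omega^\top Q_i\Omega$. For almost every $\Omega$, all these matrices are nonzero and $r\ge3$.

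Suppose (1) holds with $v=e_1$. Then $Q_i\omega_1\ne0$ and
$$\omega_a^\top Q_i\omega_1=0\qquad(a=2,\dots,k;\ i=1,2).$$
If $Q_1\omega_1$ and $Q_2\omega_1$ are independent, these are $2(k-1)$ independent constraints. Otherwise they are $k-1$ constraints, and $\omega_1$ lies in a proper algebraic set, because $Q_1$ and $Q_2$ have different ranges. In both cases the codimension is at least $k$.

By rotation, the same holds for each unit vector $v\in\mathbb R^k$. The union of these semialgebraic sets over the $(k-1)$-dimensional sphere is null. Theorem 1(b) applies outside it. ∎

### 6.2. A Complete Nested Sequence

Let the submodels be $\emptyset,\{1\},\dots,\{1,\dots,q-1\}$. Write $K^{-1}=W^\top W$ with $W$ upper triangular, and put $\tilde A=W^{-\top}AW^{-1}$. Form a graph by joining $j\ne k$ when $\tilde A_{jk}\ne0$. For each connected component $b$, let $n_b$ be its size and $\lambda_b$ the largest eigenvalue of its block of $\tilde A$.

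**COROLLARY 2.** *Let $A$ be positive definite and $q\ge3$. The nested problem fails to be improvable if and only if $q$ is an isolated vertex and*
$$\sum_{b\ne\{q\}}n_b\lambda_b\le\tilde A_{qq}. \tag{15}$$

**Proof.** After a common orthogonal change of basis, the matrices are
$$H_k=\sum_{j>k}f_jf_j^\top,\qquad f_j=\tilde A^{1/2}e_j,\qquad k=0,\dots,q-1.$$
Pinning forces $v$ to be parallel to $f_q$ and to be an eigenvector of every $f_jf_j^\top$. So $q$ must be isolated. If it is not, Theorem 1(b) applies.

Now let $q$ be isolated. If (15) holds, the problem is pinned with all $h_k=\tilde A_{qq}$. In Lemma 5 we have $a_k\le a_0$ coordinatewise, so any vector attaining equality equals $a_0$. The problem is not improvable.

Suppose (15) fails. By Theorem 1(b), we may assume the problem is pinned. For adjacent $j$ and $k$, commuting $f_kf_k^\top$ once and twice with $f_jf_j^\top$ shows that $f_jf_k^\top\in\mathfrak g$. The identity
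$$[f_jf_k^\top,f_kf_l^\top]=|f_k|^2f_jf_l^\top-(f_l^\top f_j)f_kf_k^\top$$
extends this along paths. Hence $\mathfrak g$ contains every matrix supported on a component block.

In each block choose an eigenbasis of $H_0=\tilde A$, with the leading vector first, and let $E_{j1}$ denote the matrix units. Take the wedge product of the fields $E_{j1}y$, $j\ge2$, over all blocks. By (2), it is an eigenvector of $L_0$ with eigenvalue $\sum_bn_b\lambda_b>2\tilde A_{qq}$. Theorem 2(a) applies. ∎

For example, take
$$K=I_3,\qquad A=\begin{pmatrix}1&\varrho&\epsilon\\ \varrho&1&0\\ \epsilon&0&a\end{pmatrix}>0,\qquad a>2.$$
Every fixed convex combination of the $H_k$ has largest eigenvalue at least $a$ and trace at most $a+2$, so it violates the trace condition. Nevertheless, the wide model can be beaten whenever $\epsilon\ne0$. When $\epsilon=0$, it can be beaten exactly when $a<2(1+|\varrho|)$.

### 6.3. Both Outcomes at the Threshold

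Let $K=A=I_{m+1}$, and let submodel $i$ omit covariates $1$ and $i+1$. Every convex combination of the $H_i$ has trace two and largest eigenvalue one, and $d=2$. By Theorems 1(a) and 2(c), the problem is improvable exactly when $m\ge3$. Thus three open covariates need not suffice, even for the AIC loss.

## 7. DOMINANCE AND THE wFIC

In a regular problem no selection rule, including the wFIC, dominates the wide model. To see this, average (3) over a normal prior whose marginal density is proportional to $\exp\{-\varepsilon(|y|^2+|z|^2)/2\}$. Where submodel $i$ is selected, the integrand has the sign of
$$2\varepsilon\,y^\top H_iy-|H_iy|^2,$$
which is negative almost everywhere for small $\varepsilon$. Compare Sclove, Morris, and Radhakrishnan (1972).

Dominance is nevertheless compatible with the aim of the wFIC. Let $\mathrm{risk}_S(\delta)$ be the risk of always using $S$. Put $\nu=\mathrm{Tr}(AK)$ and $\lambda=\lambda_{\max}(AK)$.

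**THEOREM 3.** *There is a universal constant $C$ such that every improvable problem admits a model average satisfying, for all $\delta$,*
$$\mathrm{risk}(\delta)<\nu,\qquad \mathrm{risk}(\delta)\le\min_S\mathrm{risk}_S(\delta)+C\sqrt{\lambda\nu\log(2m\nu/\lambda)}.$$
*The minimum is over the list, including the wide model.*

The remainder is small relative to $\nu$ when $\nu/\lambda$ is large compared with $\log(2m)$. Sharper oracle inequalities are known (Leung and Barron, 2006; Bellec, 2018). The point here is to obtain both guarantees for an arbitrary loss and list.

**Proof.** Rescale so that $\lambda=1$, and hence $\nu\ge1$. All constants in this proof are universal. Put
$$e=A^{1/2}(D-\delta),\qquad \Delta_i=A^{1/2}(I-G_i)D,\qquad b_i=\mathrm E\Delta_i,\qquad t_i=\mathrm{Tr}\,H_i\le\nu.$$
The realized gain of submodel $i$ and its unbiased estimate are
$$g_i=2e^\top\Delta_i-|\Delta_i|^2,\qquad \hat g_i=2t_i-|\Delta_i|^2.$$
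Both have mean $t_i-|b_i|^2$. The untruncated wFIC score is $\nu-\hat g_i$.

Let $\Lambda=\log(2m\nu)$ and $\kappa=C_0\sqrt{\nu\Lambda}$. Select the model with largest $\hat g_i$ if that value exceeds $\kappa$, and otherwise select the wide model. Only models with $2t_i>\kappa$ can be selected. Call them *eligible*. If $i$ is eligible and $C_0$ is large, then $t_i\ge3$, $\kappa<2\nu$, and $\nu\ge C_0^2\Lambda/4$.

Put
$$\Gamma=\nu-\min_S\mathrm{risk}_S(\delta),\qquad \mathcal E_i=(\hat g_i-g_i-\kappa)_+\,1\{\hat g_i>0\}.$$
The realized gain of the selection rule is at least $(\max_i\hat g_i-\kappa)_+-\sum_{i\text{ eligible}}\mathcal E_i$. By Jensen's inequality, its expected gain is at least
$$(\Gamma-\kappa)_+-\sum_{i\text{ eligible}}\mathrm E\,\mathcal E_i. \tag{16}$$

The variable $(g_i-\hat g_i)/2$ is the sum of two terms. One is centered normal, with variance at most $|b_i|^2$. The other is a centered Gaussian quadratic form, whose matrix has operator norm at most one and squared Frobenius norm at most $\nu$.

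Let $i$ be eligible. If $|b_i|^2\le25\nu$, the standard tail bounds for these terms give $\mathrm P(\mathcal E_i>0)\le Ce^{-cC_0^2\Lambda}$. If $|b_i|^2>25\nu$, then $\hat g_i>0$ requires $|\Delta_i-b_i|\ge\sqrt\nu+|b_i|/2$. By Gaussian concentration this has probability at most $e^{-|b_i|^2/8}$. In both cases, the Cauchy–Schwarz inequality gives
$$\mathrm E\,\mathcal E_i\le C(\nu+|b_i|^2)^{1/2}e^{-cC_0^2\Lambda-c|b_i|^2/\nu}\le\frac1{4m\nu(\nu+|b_i|^2)}, \tag{17}$$
provided $C_0$ is large enough.

For eligible $i$, consider the two-model average with weight $w_i=(1+|\Delta_i|^2)^{-1}$. By (3) and integration by parts, its gain is
$$\mathrm E\{2t_iw_i-w_i^2(4\Delta_i^\top H_i\Delta_i+|\Delta_i|^2)\}\ge(2t_i-5)\,\mathrm Ew_i\ge\frac1{2(\nu+|b_i|^2)}. \tag{18}$$
Also, halving the weights of any improving rule makes its gain positive everywhere, again by (3).

Now combine these estimators. Give weight $1-1/\nu$ to the selection rule, $1/(2m\nu)$ to each eligible two-model average, and $1/(2\nu)$ to the strictly improving rule. Give any remaining weight to the wide model. The gain is concave in the estimator, so (16)–(18) imply
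$$\mathrm{gain}(\delta)>(1-1/\nu)(\Gamma-\kappa)_+\ge\max(0,\Gamma-\kappa-1).$$
Both assertions follow. ∎

## 8. CONCLUDING COMMENTS

With one submodel, the trace condition is a real barrier that no choice of weights can remove. A second submodel generically removes it, by allowing the leading direction of shrinkage to vary. When that direction cannot vary, commutators among the remaining directions can still make dominance possible.

Two cases are not decided in general. The first is a pinned, regular problem with noncommuting matrices and $d$ exactly equal to two. This is the only gap for positive definite $A$, and Corollary 2 closes it for complete nested sequences. The second is a pinned problem with $r\ge3$ that is not regular, which requires a singular $A$ and at least two submodels.

The weights (5) establish dominance but have not been tuned, and their gain may be small near the exceptional configurations. Finding the largest gain compatible with dominance is a separate problem.

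Finally, the results are exact for normal linear regression with known error variance and linear foci. For general parametric models they concern the local limit experiment of Hjort and Claeskens (2003). We have not studied the effect of estimating $K$ and $A$.
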